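# Selective sampling with fewer labels than classes: low-rank weights and an unknown link

Claude

*Autonomous unpublished manuscript*

## Abstract

We study selective sampling for cost-sensitive prediction with $K$ classes, under a generalized linear model whose weight matrix has rank $r$. The learner knows neither $r$ nor the link. We treat $r$ and the condition number of the link as constants, and allow any sequence of covariates in the unit ball of $\mathbb R^d$ that is fixed in advance.

Suppose all class probabilities are $O(1/K)$, as in the logistic model with bounded logits. For every cost matrix with entries in $[0,1]$, we give a polynomial-time algorithm that queries $\widetilde O(d^{(r+7)/2}\sqrt K/\epsilon^{r+2})$ labels and is $2\epsilon$-optimal on every round that it does not query. An exhaustive-search variant queries $\widetilde O(d^5\sqrt K/\epsilon^2+d^{r/2+1}/\epsilon^{r+2})$ labels. For a two-block cost matrix and $d\gtrsim\log(K/\epsilon)$, the latter bound is optimal up to logarithms and powers of $d$. Even with a known logistic link, a constant margin and $d$ an arbitrarily small power of $K$, sublinear regret requires $\Omega(\sqrt K)$ labels at rank two and $\Omega(K)$ labels at unrestricted rank.

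## 1. Introduction

A selective sampler predicts on a stream of instances and decides, one instance at a time, which labels to request. Under a linear noise model with a margin, polylogarithmically many labels suffice in binary classification (Cesa-Bianchi et al., 2009; Dekel et al., 2010). Agarwal (2013) extended this to $K$ classes, general cost matrices and generalized linear models (GLMs). His bounds grow polynomially with $K$. For block and tree costs, they call for about $d^2K^2/\epsilon^2$ labels at margin $\epsilon$, even with a well-conditioned link.

He raised three issues that matter most when $K$ is large. He suspected that block costs force a factor of $K$ unless the weight matrix has a structure aligned with the costs. He asked what low-rank or group structure in the weights would buy. He also identified the need to know the link as a limitation.

The general selective sampler of Sekhari et al. (2023) bounds the number of labels by an online regression regret times an eluder dimension, and requires optimization over the model class. Like its predecessors, it estimates the vector of class probabilities. To serve general costs, that estimate must be accurate in total variation, which takes $\Omega(K)$ labels even at a single instance. Unknown links have been studied extensively for scalar responses (Kalai & Sastry, 2009; Kakade et al., 2011), including in active regression (In et al., 2026). With $K$ classes, the family of convex potentials has entropy exponential in $K$. Agarwal et al. (2014) therefore assume a known basis for the inverse link. Lam et al. (2023) and Bao et al. (2026) develop flexible methods for fitting links in the passive setting.

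We address the three issues together. Take the rank and the condition number to be constants, the class probabilities to be $O(1/K)$, and the stream to be fixed in advance. We show that low rank lowers the exponent of $K$ in the label complexity from $1$ to exactly $1/2$. The upper bound holds for every cost matrix, needs no alignment between costs and weights, and is attained in polynomial time without knowledge of the link. When $K$ is large compared with $d$ and $1/\epsilon$, the learner predicts near-optimally although it never observes most of the classes.

For an unknown link and two-block costs, we also identify the joint dependence on $K$ and the margin. It is
$$\frac{\sqrt K}{\epsilon^2}+\frac1{\epsilon^{r+2}},$$
up to logarithms and powers of $d$, once $d\gtrsim\log(K/\epsilon)$. The algorithm attaining this sum uses exhaustive search. Our polynomial-time algorithm pays the product $\sqrt K\epsilon^{-(r+2)}$.

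Our algorithms estimate neither the weights nor the link. They learn a metric in which nearby instances provably have similar label distributions, and then average costs over neighbors. The metric is learned from *collisions*, meaning pairs of instances that received the same label.

Several ingredients come from elsewhere. Collision statistics originate in distribution testing (Goldreich & Ron, 2000; Batu et al., 2000). Our matrix version is related to sliced inverse regression (Li, 1991; Hsing & Carroll, 1992) and to the estimators of Kong & Valiant (2018). Alternating splits and merges comes from boosting with branching programs (Mansour & McAllester, 2002), which Kalai (2004) applied to scalar monotone links. The lower bounds combine star-shaped families of alternatives (Hanneke & Yang, 2015), moment matching (Raskhodnikova et al., 2009) and the perturbations of Paninski (2008).

Section 2 gives the model and Section 3 the algorithms. Section 4 states the guarantees and the lower bounds. All proofs are in the supplement.

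## 2. Setup and assumptions

### 2.1. Generalized linear models with an unknown link

The covariates $x_1,\dots,x_T\in\mathcal X\subseteq\mathbb R^d$ are arbitrary, but fixed before the interaction starts. The labels $y_t\in\{1,\dots,K\}$ are independent, and $y_t$ has distribution
$$p_t=f(W^*x_t),\qquad W^*\in\mathbb R^{K\times d},\qquad \operatorname{rank}(W^*)\le r,$$
where $r\ge1$. A matrix with at most $r$ nonzero columns is a special case, so group sparsity is included.

**Assumption 1.** For $u,v\in W^*\mathcal X$, we have $\langle f(u)-f(v),u-v\rangle\ge\gamma_\ell\|u-v\|_2^2$.

**Assumption 2.** For $u,v\in W^*\mathcal X$, we have $\|f(u)-f(v)\|_2\le\gamma_u\|u-v\|_2$.

**Assumption 3.** For $x\in\mathcal X$, we have $\|x\|_2\le1$ and $\|f(W^*x)\|_\infty\le\lambda\le1$. Also $\gamma_u\|W^*\|_F\le\omega$, where $\omega\ge1$.

When $f=\nabla\Phi$, the first two assumptions are the gradient forms of the strong convexity and smoothness in Agarwal (2013). Our upper bounds do not need $f$ to be a gradient. The choice $\lambda=1$ is always valid. We call the classes *balanced* if $\lambda=O(1/K)$.

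The learner is given $T$, $\lambda$, $\omega$ and a bound $\kappa\ge\max\{1,\gamma_u/\gamma_\ell\}$. It is not given $f$, $W^*$ or $r$.

### 2.2. Examples

**Example 1 (Logistic link).** Let $f(u)_j\propto e^{u_j}$. Subtracting the mean row from $W^*$ preserves the model and does not increase the rank, so we may assume that $W^*x$ has sum zero. Suppose the logits of each instance lie in an interval of length $B$. Then the probabilities lie in $[e^{-B}/K,e^B/K]$, as do the eigenvalues of the Jacobian on sum-zero vectors. We may therefore take $\kappa=e^{2B}$ and $\lambda=\min\{1,e^B/K\}$. The logistic example of Agarwal (2013) has $B=2$.

**Example 2 (Perturbed linear link).** On sum-zero vectors, let $f(u)=\mathbf 1/K+u+\nabla\varphi(u)$, where $\|\nabla^2\varphi\|_{\rm op}\le1/2$ and $f$ takes values in the simplex on $W^*\mathcal X$. Then $\kappa=3$. The potential $\varphi$ is otherwise an arbitrary function of $K-1$ variables.

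### 2.3. Costs, regret and margins

The cost of predicting $a$ when the label is $j$ is $C(j,a)$. We normalize $C$ to have nonnegative entries, zero diagonal and largest entry $1$. Identical columns are treated as a single action. Let $\bar C_a$ be the mean of column $a$. Following Agarwal (2013), define
$$\sigma^2=\max_a\sum_j\big(C(j,a)-\bar C_a\big)^2\in[1/2,\,K/4].$$

The expected cost of action $a$ on round $t$ is $c_t(a)=\sum_jp_{t,j}C(j,a)$. By Cauchy–Schwarz,
$$|c_t(a)-c_s(a)|\le\sigma\|p_t-p_s\|_2,\qquad |c_t(a)-\bar C_a|\le\epsilon_0:=\min\{1,\sigma\sqrt\lambda\}.\tag{1}$$
Accuracy $\epsilon_0$ thus requires no labels, and we only consider $\epsilon\le\epsilon_0$.

On each round the learner predicts $\hat y_t$ and may then query $y_t$. We write $N_T$ for the number of queries, and
$$R_T=\sum_{t=1}^T\Big(c_t(\hat y_t)-\min_ac_t(a)\Big)$$
for the regret. The *gap* of a cost vector is its second-smallest entry minus its smallest. The *margin* of round $t$ is the gap of $c_t$, and $T_\epsilon$ counts the rounds with margin at most $\epsilon$.

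## 3. Selective sampling with a learned metric

### 3.1. Algorithm

The algorithm keeps a positive definite matrix $M$ and a batch of labeled points. It maintains the property $\|p_t-p_s\|_2\le\|x_t-x_s\|_{M^{-1}}$, where $\|z\|_{M^{-1}}^2=z^\top M^{-1}z$.

A point with enough neighbors in the batch needs no label. If the batch fills up, its points are spread out in the current metric. Low rank then forces many distant points to have almost the same label distribution. The algorithm finds groups of such points, tests them, and contracts the metric along the directions in which the groups vary.

By a *partition* we mean a collection of disjoint cells of batch points, which need not cover the batch. For a point $i$ in a partition, let $z_i$ be $x_i$ minus the mean covariate of its cell. The *scatter* of the partition is $\Sigma=\sum_iz_iz_i^\top$.

> **Algorithm 1.** Input: accuracy $\epsilon$, confidence $\delta$ and a search routine. The parameters are listed in Section 3.4.
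>
> Start with $M=I/(2\omega^2)$, rank guess $\hat r=1$ and an empty batch. On round $t$:
>
> 1. If at least $m$ batch points satisfy $\|x_t-x_s\|_{M^{-1}}\le\zeta$, let $\hat c_t(a)$ be the average of $C(y_s,a)$ over the first $m$ of them. Predict a minimizer of $\hat c_t$ and do not query.
> 2. Otherwise predict arbitrarily, query $y_t$, and add $(x_t,y_t)$ to the batch.
> 3. If the batch has $n$ points, obtain candidate partitions from the search routine and test them. If some candidate passes, take one such candidate, with scatter $\Sigma$ after trimming, and set $M\leftarrow M+\Sigma/(n\zeta^2)$. If none passes, increase $\hat r$ by one. In either case, empty the batch.

### 3.2. The collision test

The *collision matrix* of a partition is computed in three steps.

1. *Trim.* While some point has $z_i^\top(\Sigma+\tau I)^{-1}z_i>L/n$, delete one such point and recompute the cell means and $\Sigma$. Then set $\tilde z_i=(\Sigma+\tau I)^{-1/2}z_i$.
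2. *Mark.* Mark each remaining point independently with probability $\theta$.
3. *Count.* Form
$$\widehat G=\theta^{-2}\sum_{i\ne j\text{ marked}}\mathbb 1\{y_i=y_j\}\,\tilde z_i\tilde z_j^\top .$$

A candidate *passes* if it has at most $k_0$ cells, retains at least $n/2$ points after trimming, and satisfies $\operatorname{tr}\widehat G\le31n\xi^2$.

We also use the scalar form of the statistic. For coefficients $a_i$ on the points, let
$$F(a)=\theta^{-2}\sum_{i\ne j\text{ marked}}a_ia_j\,\mathbb 1\{y_i=y_j\}.$$
This estimates $\|\sum_ia_ip_i\|_2^2$.

### 3.3. Search routines

**Exhaustive search.** Put $s=\xi/(\sqrt{\hat r}+2)$. Take an $s$-net of the Frobenius ball of radius $\omega$ in $\mathbb R^{\hat r\times d}$, of size at most $(1+2\omega/s)^{\hat rd}$. Each matrix $Q$ in the net gives one candidate, which groups the points by the grid cube of side $s$ containing $Qx_i$.

**Split and merge.** Start with the whole batch as one cell. Perform $\ell$ phases, each consisting of $J$ splits followed by one merge. The result is the only candidate.

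- *Split.* Compute the collision matrix and a top unit eigenvector $v$, and put $a_i=\langle v,\tilde z_i\rangle$. Subdivide every cell by the grid interval of length $(16gn)^{-1/2}$ containing $a_i$. Delete the marked points and the points with $a_i^2>1/(\theta n)$.
- *Merge.* Delete the cells with fewer than $\theta n/k_1$ points, and draw new marks. For cells $A,B$, let $\widehat\Delta(A,B)$ be $F(\mathbf 1_A/|A|-\mathbf 1_B/|B|)$ clipped to $[0,2\lambda]$. Choose a set $\mathcal H$ of $k_0$ cells as centers, or all cells if there are fewer. Add the centers one at a time, each time minimizing
$$\operatorname{cost}(\mathcal H)=\sum_A|A|\min_{B\in\mathcal H}\widehat\Delta(A,B),$$
where an empty minimum is $2\lambda$. Assign each cell to a nearest center under $\widehat\Delta$, merge cells with the same center, and delete the marked points.

Each step reads only marked labels and then deletes those points. The labels that remain have therefore not influenced the partition.

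### 3.4. Parameters and the margin rule

Let $c_1$ be a sufficiently large absolute constant, and set
$$\ell=\Big\lceil c_1\log\frac{TKd\kappa\omega}{\epsilon\delta}\Big\rceil,\qquad \zeta=\frac\epsilon{2\sigma},\qquad m=\Big\lceil\frac{2\ell}{\epsilon^2}\Big\rceil,$$
$$D=\Big\lceil c_1d\log\frac{2\omega}\zeta\Big\rceil,\qquad \xi=\frac{\zeta}{17\kappa\sqrt D},\qquad\tau=\frac\lambda{\omega^2}.$$

The other parameters depend on the rank guess:
$$g=\hat r\kappa^2,\qquad J=\lceil64g\rceil,\qquad\theta=\frac1{16\ell(J+1)},\qquad L=\frac{d\ell}\theta,$$
$$k=\big\lceil4+5\kappa\sqrt{\hat r\lambda}/\xi\big\rceil^{\hat r},\qquad k_0=k\ell,\qquad k_1=k_0\big(10\sqrt{g/\theta}\big)^J,$$
$$E=c_1\theta^{-2}d\,\ell'(\ell'+\sqrt L)\sqrt\lambda,\qquad n=\big\lceil\max\{8mk_0,\ \Lambda E/\xi^2\}\big\rceil .$$
For exhaustive search, $\ell'=\ell+\hat rd\log(1+2\omega/s)$ and $\Lambda=1$. For split and merge, $\ell'=\ell$ and $\Lambda=10^4g^2k_1/\theta$.

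To adapt to the margin, we chain copies of Algorithm 1.

> **Algorithm 2.** Level $i\ge1$ is a copy of Algorithm 1 with accuracy $\epsilon_i=2^{-i}\epsilon_0$ and confidence $2^{-i}\delta$. Level $0$ always returns the estimate $(\bar C_a)_a$.
>
> On each round, start at $i=0$. If the estimate from level $i$ has gap greater than $2\epsilon_i$, predict its minimizer and stop. Otherwise pass $x_t$ to level $i+1$. If that level returns an estimate, continue from it. If it requests the label, predict a minimizer of the level-$i$ estimate, query, give the label to level $i+1$ only, and stop.

## 4. Main results and their consequences

The notation $\widetilde O$ hides a constant and a power of $\log(TKd\omega/(\epsilon\delta))$, both depending only on $r$ and $\kappa$. The power is $O(r)$ for exhaustive search and $O(r\kappa^2)$ for split and merge.

### 4.1. Regret and label complexity

Put $h_\epsilon=(\sigma\sqrt{\lambda d}/\epsilon)^r$, and define
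$$\mathcal N(\epsilon)=\begin{cases}\big(d^5\sigma^2\sqrt\lambda+d\,h_\epsilon\big)/\epsilon^2&\text{for exhaustive search,}\\[2pt] h_\epsilon\big(d^{7/2}\sigma^2\sqrt\lambda+d\big)/\epsilon^2&\text{for split and merge.}\end{cases}$$

**Theorem 1 (Fixed accuracy).** *Suppose Assumptions 1–3 hold, $\operatorname{rank}(W^*)\le r$, $0<\epsilon\le\epsilon_0$ and $0<\delta<1$. With probability at least $1-\delta$, Algorithm 1 makes $\widetilde O(\mathcal N(\epsilon))$ queries, and on every unqueried round*
$$\max_a|\hat c_t(a)-c_t(a)|\le\epsilon .$$

**Theorem 2 (Margin adaptation).** *Suppose Assumptions 1–3 hold and $\operatorname{rank}(W^*)\le r$. With probability at least $1-\delta$, Algorithm 2 satisfies, for all $0<\epsilon\le\epsilon_0$ simultaneously,*
$$R_T\le\epsilon T_\epsilon+\widetilde O\big(\epsilon\,\mathcal N(\epsilon)\big),\qquad N_T\le T_\epsilon+\widetilde O\big(\mathcal N(\epsilon)\big).$$

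We make three remarks.

(a) With split and merge, both algorithms run in time polynomial in $T$, $d$ and $K$, counting real arithmetic and eigendecompositions in the usual way. Exhaustive search takes time exponential in $rd$.

(b) A wrong rank guess is safe. The collision test is sound for every weight matrix, so the accuracy guarantee does not rely on low rank. The rank determines only how large a batch must be before some candidate passes.

(c) For balanced classes, $\sigma\sqrt\lambda=O(1)$ and $\sigma^2\sqrt\lambda=O(\sqrt K)$. This gives the following bounds.

**Corollary 1.** *For balanced classes and every cost matrix, Theorems 1 and 2 hold with*
$$\mathcal N(\epsilon)=O\Big(\frac{d^{(r+7)/2}\sqrt K}{\epsilon^{r+2}}\Big)\quad\text{in polynomial time,}$$
$$\mathcal N(\epsilon)=O\Big(\frac{d^5\sqrt K}{\epsilon^2}+\frac{d^{r/2+1}}{\epsilon^{r+2}}\Big)\quad\text{with exhaustive search.}$$

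### 4.2. Lower bounds

All our lower bounds use the *two-block cost*. The classes are divided into equal blocks $\mathcal K_+$ and $\mathcal K_-$. A prediction costs $1$ if it lies in a different block from the label, and $0$ otherwise.

Consider a family of problems in which every round has margin at least $\epsilon$. We say that it *requires $\nu$ labels, with constant $c$*, if the following holds for every $T\ge\nu/c$ and every randomized algorithm. On some problem in the family, with probability at least $1/3$,
$$N_T\ge c\nu\qquad\text{or}\qquad R_T\ge c\,\epsilon T/\nu.$$
Thus an algorithm that uses too few labels has regret linear in $T$. On the same streams, Theorem 2 gives regret polylogarithmic in $T$.

**Theorem 3 (Unknown link).** *For each $r\ge1$ there is $c>0$ with the following property. Let $K$ be a multiple of $2^{r+1}$, let $\epsilon\le c$, and let $d\ge c^{-1}\log(K/\epsilon)$. The problems of Example 2 with two-block cost, rank at most $r$, $\lambda=2/K$, $\omega=1$ and margin $\epsilon$ require*
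$$\sqrt K/\epsilon^2+\epsilon^{-(r+2)}$$
*labels, with constant $c$.*

This matches the second bound of Corollary 1 up to logarithms and powers of $d$. The next theorem shows that the factor $\sqrt K$ remains when the link is known, and that a structural assumption is needed to reach it.

**Theorem 4 (Known logistic link).** *For each integer $q\ge2$ there are $c,\epsilon>0$ with the following property. Let $K\ge1/c$ be a multiple of $2^q$, and let $d\ge c^{-1}K^{1/q}$. Consider the problems of Example 1 with $B=2$, two-block cost and margin at least $\epsilon$.*

*(a) Those whose weight matrix has rank at most two and at most $q+1$ nonzero columns require $\sqrt K$ labels, with constant $c$.*

*(b) Those of unrestricted rank require $K$ labels, with constant $c$.*

### 4.3. Consequences for specific cost matrices

**Block costs.** Take a constant margin, $d=\Theta(K^{1/q})$, and a horizon that is a sufficiently large polynomial in $K$. The bounded logistic model then needs $\Omega(K)$ labels in general. At any fixed rank $r\ge2$, its label complexity lies between $\Omega(K^{1/2})$ and $\widetilde O(K^{1/2+(r+7)/(2q)})$.

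This confirms Agarwal's suspicion that large blocks force a factor of $K$ for unstructured weights. It also shows that helpful structure need not be aligned with the blocks. One qualification is needed. The problems in Theorem 4(b) have bounded logits and $\omega=O(1)$, but their weight rows have norm of order $\sqrt d$ rather than $1$.

**Tree costs.** Corollary 1 applies to every normalized tree distance, with no dependence on the shape of the tree. Sibling leaves may have nearly equal expected costs, making $T_\epsilon$ large. Theorem 1 remains useful here, because its unqueried predictions are $2\epsilon$-optimal whatever the margins are.

**0/1 loss.** Here $\sigma<1$. Taking $\lambda=1$ gives $\mathcal N(\epsilon)=O(d^{(r+7)/2}\epsilon^{-(r+2)})$ in polynomial time. For fixed $r$ and $\kappa$, the number of classes then enters only through logarithms, and balance is not needed.

## 5. Discussion

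For well-conditioned links and balanced classes, constant rank reduces the dependence of selective sampling on the number of classes to $\sqrt K$. It also makes an unknown link tractable, and the rank rather than $K$ determines the exponent of $1/\epsilon$.

Several questions remain open. We do not know whether the additive rate of Theorem 3 can be attained in polynomial time. We have not optimized the powers of $d$, and the logarithmic factor in the efficient algorithm is too large for practical use. Our proofs need the covariates to be fixed in advance, since otherwise the labels of a batch could influence its geometry. Finally, it would be valuable to handle approximately low-rank weights and links with a large condition number.

---

# Supplementary material

## A. Proofs of the upper bounds

We first show that a cross-covariance between labels and covariates measures how much the label distribution varies within cells, whatever the link is. Collisions estimate the Gram matrix of this cross-covariance. This makes the test sound, and a determinant argument bounds the number of metric updates. We then use low rank to show that both search routines succeed.

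Rescaling $W^*$ and the argument of $f$, we may assume $\gamma_u=1$ and $\gamma_\ell=1/\kappa$. Write $W=W^*$, so that $\|W\|_F\le\omega$. Vector norms are Euclidean unless indicated.

We always have $\lambda\ge1/K$ and $\xi^2\le\lambda$. A batch can fill only if $n\le T$. In that case, the parameter choices give
$$\log(1+n/\tau)\le\ell,\quad 2^{1-\ell}\le\xi^2,\quad \lambda\le E\le n\xi^2,\quad n\ge L/\sqrt\lambda,\quad \theta n\ge3\ell.\tag2$$
For split and merge, they also give $\theta n/k_1\ge\lambda^{-1/2}$.

### A.1. Cross-covariances and collisions

For a partition, let $\bar p_i$ be the mean of the distributions $p_j$ over the cell containing $i$. Define
$$V=\sum_i\|p_i-\bar p_i\|^2,\qquad U=\operatorname{tr}(W\Sigma W^\top),\qquad \Gamma=\sum_ip_i\tilde z_i^\top=\sum_i(p_i-\bar p_i)\tilde z_i^\top .$$
Deleting points or subdividing cells cannot increase $V$.

**Lemma 1.** *Every partition satisfies*
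$$\|\Gamma\|_F^2\le V\le U\le2\kappa^2\|\Gamma\|_F^2+\lambda.$$
*If $\operatorname{rank}(W)\le\hat r$, then also $U\le2g\|\Gamma\|_{\rm op}^2+\lambda$.*

*Proof.* The first inequality follows from $\sum_i\tilde z_i\tilde z_i^\top\preceq I$. In a cell $A$, any vectors $u_i,v_i$ with means $\bar u,\bar v$ satisfy
$$\sum_{i\in A}\langle u_i-\bar u,v_i-\bar v\rangle=\frac1{2|A|}\sum_{i,j\in A}\langle u_i-u_j,v_i-v_j\rangle.\tag3$$
With Assumption 2, this gives $V\le U$. With Assumption 1, it gives
$$U/\kappa\le\sum_i\langle p_i,Wz_i\rangle=\big\langle\Gamma,\,W(\Sigma+\tau I)^{1/2}\big\rangle\le\|\Gamma\|_F\sqrt{U+\lambda}.$$
Hence either $U\le\lambda$ or $U\le2\kappa^2\|\Gamma\|_F^2$. For the last claim, bound the inner product by the operator norm times the nuclear norm. This replaces $\|\Gamma\|_F$ by $\sqrt{\hat r}\|\Gamma\|_{\rm op}$. □

The next lemma is a standard form of outlier removal (compare Dunagan & Vempala, 2004).

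**Lemma 2.** *One trimming step deletes at most $\theta n$ points.*

*Proof.* A singleton has $z_i=0$ and is never deleted. Deleting $i$ from a larger cell $A$ subtracts $\frac{|A|}{|A|-1}z_iz_i^\top$ from $\Sigma$. This multiplies $\det(\Sigma+\tau I)$ by at most $1-L/n$. The determinant stays between $\tau^d$ and $(n+\tau)^d$, so there are at most $nd\ell/L=\theta n$ deletions. □

The following concentration bound is proved in Section C.

**Lemma 3.** *Suppose the labels are independent and $a$ is a fixed coefficient vector with*
$$\|a\|_2\le1,\qquad\|a\|_\infty^2\le\sqrt\lambda,\qquad\|a\|_\infty\|a\|_1\le\sqrt L.$$
*Let $b=\sum_ia_ip_i$. With probability at least $1-8nKe^{-\ell'}$,*
$$\big|F(a)-\|b\|^2\big|\le\tfrac18\big(\|b\|\sqrt{E/d}+E/d\big).$$

We apply the lemma in two ways.

*Collision matrices.* After trimming, any unit vector $v$ gives admissible coefficients $a_i=\langle v,\tilde z_i\rangle$, because $\|a\|_\infty^2\le L/n$ and $\|a\|_1\le\sqrt n$. For these coefficients, $F(a)=v^\top\widehat Gv$ and $b=\Gamma v$.

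Use the vectors $e_\alpha$ and $(e_\alpha\pm e_\beta)/\sqrt2$. By polarization, entry $(\alpha,\beta)$ of $\widehat G-\Gamma^\top\Gamma$ has magnitude at most
$$\tfrac18\Big((\|\Gamma e_\alpha\|+\|\Gamma e_\beta\|)\sqrt{E/d}+E/d\Big).$$
The Frobenius norm and the absolute trace of the error are therefore at most $\|\Gamma\|_F\sqrt E/4+E/8$. For every $\eta\in(0,1]$, this yields
$$\max\Big\{\|\widehat G-\Gamma^\top\Gamma\|_{\rm op},\ \big|\operatorname{tr}\widehat G-\|\Gamma\|_F^2\big|\Big\}\le\eta\|\Gamma\|_F^2+E/\eta.\tag4$$

*Distances between cells.* Let $\mu_A$ be the mean distribution of cell $A$, and let $\Delta(A,B)=\|\mu_A-\mu_B\|^2$. For distinct cells in a merge, put $h=1/|A|+1/|B|$. The vector $a=h^{-1/2}(\mathbf 1_A/|A|-\mathbf 1_B/|B|)$ has unit norm. It also satisfies $\|a\|_\infty^2\le k_1/(\theta n)\le\sqrt\lambda$ and $\|a\|_\infty\|a\|_1\le2$.

Since $\Delta\in[0,2\lambda]$, clipping cannot increase the error. Lemma 3 gives
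$$|\widehat\Delta(A,B)-\Delta(A,B)|\le\tfrac12\Delta(A,B)+e_0,\qquad e_0=\frac{2k_1E}{\theta n}.\tag5$$
This holds trivially when $A=B$.

*The good event.* Given the earlier batches, membership in the current batch is determined by the covariates. Every partition on which we compute a statistic is determined by the covariates and by the marks and labels of earlier steps. None of its own labels has been used to form it. Lemma 3 therefore applies conditionally at every step.

Let $\mathcal G$ be the event that all of the following hold:

- Inequalities (4) and (5) hold in every computation.
- Every split and every merge marks at most $2\theta n$ points.
- On each unqueried round, each $\hat c_t(a)$ is within $\epsilon/2$ of the average of $c_s(a)$ over the neighbors used.

Each instance of the second condition fails with probability at most $e^{-\ell}$, by Chernoff's bound. Each instance of the third fails with probability at most $2e^{-\ell}$, by Hoeffding's inequality.

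There are at most $T$ batches, and split and merge performs at most $1/\theta\le T$ steps per batch. Each step uses Lemma 3 at most $2d^2+T^2$ times. Exhaustive search has at most $e^{\ell'-\ell}$ candidates per batch. A union bound gives $\mathbb P(\mathcal G)\ge1-\delta$. We work on $\mathcal G$ from now on.

### A.2. Validity and progress of the metric

**Lemma 4.** *The metric is updated fewer than $D$ times, and $\operatorname{tr}(WMW^\top)\le1$ throughout. Neither conclusion depends on the rank of $W$.*

*Proof.* Each batch point has fewer than $m$ earlier batch points within distance $\zeta$. A cell $A$ thus contains at most $2m|A|$ ordered pairs within that distance, including the diagonal pairs. For a passing partition, (3) gives
$$\operatorname{tr}(M^{-1}\Sigma)\ge\frac{\zeta^2}2\sum_A(|A|-2m)\ge\frac{\zeta^2}2\Big(\frac n2-2mk_0\Big)\ge\frac{n\zeta^2}8.$$
So each update multiplies $\det M$ by at least $9/8$. It increases $\operatorname{tr}M$ by at most $\zeta^{-2}$. After $D$ updates, the arithmetic–geometric mean inequality would give
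$$(9/8)^D\le\Big(1+\frac{2\omega^2D}{d\zeta^2}\Big)^d,$$
which is false for our choice of $D$.

Next, (4) with $\eta=1/2$ shows that a passing partition has
$$\|\Gamma\|_F^2\le2(31n\xi^2+2E)\le66n\xi^2.$$
By Lemma 1, $U\le133\kappa^2n\xi^2$. The update therefore increases $\operatorname{tr}(WMW^\top)$ by at most $133\kappa^2\xi^2/\zeta^2\le1/(2D)$. The initial value is at most $1/2$. □

### A.3. Success of the search

Throughout this subsection, assume $\hat r\ge\operatorname{rank}(W)$.

It suffices to produce a candidate that has at most $k_0$ cells, retains at least $n/2$ points after trimming, and satisfies
$$V\le19n\xi^2.\tag6$$
Indeed, Lemma 1 and (4) then give $\operatorname{tr}\widehat G\le\frac32V+2E\le31n\xi^2$.

**Lemma 5.** *Some candidate of exhaustive search divides the batch into at most $k$ groups, within each of which $\|p_i-p_j\|\le\xi$. This candidate passes the test.*

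*Proof.* There is $Q^*\in\mathbb R^{\hat r\times d}$ with $\|Q^*z\|=\|Wz\|$ for all $z$. Let $Q$ be a net point within $s$ of $Q^*$. Two points in the same cube satisfy
$$\|p_i-p_j\|\le\|Q^*(x_i-x_j)\|\le(\sqrt{\hat r}+2)s=\xi .$$
By Assumption 1, any two points satisfy $\|W(x_i-x_j)\|\le\kappa\|p_i-p_j\|\le\kappa\sqrt{2\lambda}$. Each coordinate of $Qx_i$ therefore meets at most $4+\kappa\sqrt{2\lambda}/s$ grid intervals, so at most $k$ cubes are occupied. Finally, $V\le n\xi^2$, and trimming leaves at least $n/2$ points by Lemma 2. □

The efficient routine uses low rank twice. Low rank provides a useful direction along which to split. Through the groups of Lemma 5, it also ensures that few centers suffice for a merge.

**Lemma 6.** *A split replaces $V$ by at most $\max\{(1-\frac1{16g})V,\ 264g^2E\}$. It multiplies the number of cells by at most $10\sqrt{g/\theta}$ and deletes at most $4\theta n$ points.*

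*Proof.* Consider the partition after trimming. We may assume $V\ge264g^2E$, since $V$ cannot increase. Lemma 1 and (4) with $\eta=1/(16g)$ give
$$\|\Gamma v\|^2\ge\frac{V-\lambda}{2g}-\frac V{8g}-32gE\ge\frac V{4g}.$$

Subdivide the cells, postponing the deletions. Let $\bar a_i$ and $\bar p_i'$ be the means of $a$ and $p$ over the new cell containing $i$. Then $\|\bar a\|\le\|a\|\le1$ and $\|a-\bar a\|\le1/(4\sqrt g)$. Since $\Gamma v=\sum_ia_i(p_i-\bar p_i)$, Cauchy–Schwarz yields
$$\frac{\sqrt V}{4\sqrt g}\le\Big\|\sum_i\bar a_i(p_i-\bar p_i)\Big\|=\Big\|\sum_i\bar a_i(\bar p'_i-\bar p_i)\Big\|\le\Big(\sum_i\|\bar p_i'-\bar p_i\|^2\Big)^{1/2}.$$
The last sum is exactly the decrease in $V$ caused by the subdivision. This proves the first claim.

At most $\theta n$ points have $a_i^2>1/(\theta n)$. The others lie in at most $8\sqrt{g/\theta}+2$ intervals. Trimming and marking delete at most $3\theta n$ further points. □

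**Lemma 7.** *Applied to at most $k_1$ cells, a merge replaces $V$ by at most $25V+8n\xi^2+8k_1E/\theta$. It deletes at most $3\theta n$ points.*

*Proof.* The small cells contain at most $\theta n$ points, and at most $2\theta n$ points are marked.

For each remaining cell $A$, choose a point whose distribution is closest to $\mu_A$, at distance $\rho_A$. Then $\sum_A|A|\rho_A^2\le V$. Group the cells according to the group of Lemma 5 containing their chosen point. In each group, take a cell with the smallest $\rho_A$ as the center.

This gives a set $\mathcal H^*$ of at most $k$ centers. Each $\mu_A$ is within $2\rho_A+\xi$ of its center's mean. By (5),
$$\operatorname{cost}(\mathcal H^*)\le12V+3n\xi^2+ne_0 .$$

We now use the greedy argument of Nemhauser et al. (1978). The reduction in cost from adding all of $\mathcal H^*$ is at most the sum of the reductions from adding its members separately. Each greedy step thus shrinks any excess over $\operatorname{cost}(\mathcal H^*)$ by a factor $1-1/k$. The final excess is at most $2\lambda ne^{-\ell}\le n\xi^2$.

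Let $B(A)$ be the center assigned to $A$. Inequality (5) gives $\Delta\le2\widehat\Delta+2e_0$, and so
$$\sum_A|A|\,\Delta(A,B(A))\le24V+8n\xi^2+4ne_0.$$
The new value of $V$ is at most $\sum_A\sum_{i\in A}\|p_i-\mu_{B(A)}\|^2$. This equals the old value, over the remaining cells, plus the left side of the last display. □

**Lemma 8.** *The candidate of split and merge passes the test.*

*Proof.* Each phase starts with at most $k_0$ cells and reaches its merge with at most $k_1$. Since $(1-\frac1{16g})^J\le e^{-4}<1/50$, Lemmas 6 and 7 show that a phase replaces $V$ by at most
$$V/2+6600g^2E+8n\xi^2+8k_1E/\theta\le V/2+9n\xi^2.$$
Initially $V\le n$, so (6) holds after $\ell$ phases. Including the trimming in the test, at most $4\theta n(\ell(J+1)+1)\le n/2$ points are deleted. □

### A.4. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** By Lemma 4, each neighbor $x_s$ used on round $t$ satisfies
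$$\|p_t-p_s\|\le\|WM^{1/2}\|_F\,\|x_t-x_s\|_{M^{-1}}\le\zeta .$$
By (1), its expected costs differ from those of $x_t$ by at most $\epsilon/2$. The last condition in $\mathcal G$ now gives the accuracy claim.

By Lemmas 5 and 8, the rank guess never exceeds $r$. With Lemma 4, there are at most $D+r=\widetilde O(d)$ batches, including the unfinished one. For every guess $\hat r\le r$,
$$\xi^{-2}=\widetilde O(d\sigma^2/\epsilon^2),\qquad m=\widetilde O(\epsilon^{-2}),\qquad k_0,k_1=\widetilde O(h_\epsilon).$$
Also, $E=\widetilde O(d^3\sqrt\lambda)$ for exhaustive search and $E=\widetilde O(d^{3/2}\sqrt\lambda)$ for split and merge. Substituting into the definition of $n$ and multiplying by $D+r$ proves the label bound. □

**Proof of Theorem 2.** Each label is read by at most one level. We may therefore give each level its own independent copy of the labels without changing the law of the process.

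The input stream of level $i$ depends only on the lower levels. Conditionally on them, Theorem 1 applies to level $i$, with $T$ an upper bound on the stream length. Its conclusions hold for all levels with probability at least $1-\delta$. A level $i\ge1$ needs at least $4^i$ stored points to return an estimate, so only $O(\log T)$ levels are used.

If a round ends without a query, an $\epsilon_i$-accurate estimate has gap greater than $2\epsilon_i$. The prediction is then optimal. If level $i+1$ queries, the true margin is at most $4\epsilon_i$ and the regret on that round is at most $2\epsilon_i$.

Fix $\epsilon$. Queries by a level $i+1$ with $4\epsilon_i\le\epsilon$ occur on rounds counted by $T_\epsilon$, and each has regret at most $\epsilon$. The other levels have $\epsilon_{i+1}>\epsilon/8$. Each contributes $\widetilde O(\mathcal N(\epsilon_{i+1}))$ queries and $\widetilde O(\epsilon_i\mathcal N(\epsilon_{i+1}))$ regret. Summing these geometrically increasing bounds completes the proof. □

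## B. Proofs of the lower bounds

### B.1. A common reduction

Each construction cycles through $H$ fixed points $x^S$. It has a null problem, in which $\mathcal K_+$ is optimal everywhere. It also has a random alternative, in which $\mathcal K_-$ is optimal at one uniformly chosen point $x^S$. All margins are at least $\epsilon$.

Stop the algorithm if it attempts to bring its number of queries to $N$ or more. Suppose the two stopped runs can be coupled so that they agree with probability at least $3/4$. Say that a run *fails* if
$$N_T\ge N\qquad\text{or}\qquad R_T\ge\epsilon\lfloor T/H\rfloor/2 .$$
Whenever the stopped runs agree, at least one run fails, because their optimal actions at $x^S$ differ. The two failure probabilities therefore sum to at least $3/4$. By averaging, some fixed problem has failure probability at least $1/3$.

The same conclusion holds if the null is also random and we discard problems of total probability at most $1/12$. It remains to construct such couplings with $N=\Omega(\nu)$ and $H=O(\nu)$.

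### B.2. Proof of Theorem 3

Let $e=(\mathbf 1_{\mathcal K_+}-\mathbf 1_{\mathcal K_-})/\sqrt K$ and $h=\epsilon/\sqrt K$. The null link, on sum-zero vectors, is
$$f_0(u)=\mathbf 1/K+u+he .$$

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. For a small absolute constant $c_0$, the function $\varphi(v)=-2c_0\langle e,v\rangle\chi(\|v\|^2)$ has Hessian norm at most $1/2$. Put $a=h/c_0$. The link with a *bump at $u_0$* is
$$f(u)=f_0(u)+a\nabla\varphi\big((u-u_0)/a\big).$$
Both links belong to Example 2. For $u,u_0\perp e$, we have $f(u)=f_0(u)$ when $\|u-u_0\|\ge a$, while $f(u_0)=f_0(u_0)-2he$. All these points have margin $\epsilon$, and the optimal block is reversed at $u_0$.

We prove the two terms separately. The larger one is at least half their sum.

*The term $\epsilon^{-(r+2)}$.* Let $W$ have $r$ nonzero columns with entries $\pm1/(4K\sqrt r)$, orthogonal to each other and to $\mathbf 1$ and $e$. Walsh vectors provide such columns. For $x,x'$ in the unit ball of the corresponding coordinate space,
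$$\|Wx\|_\infty\le\frac1{4K},\qquad\|W(x-x')\|=\frac{\|x-x'\|}{4\sqrt{rK}}.$$
Choose $H=\Theta(\epsilon^{-r})$ points whose images are $a$-separated. The null uses $(W,f_0)$, and alternative $S$ places a bump at $Wx^S$.

All probabilities lie in $[1/(2K),2/K]$. A query at $x^S$ therefore contributes $O(\epsilon^2)$ to the Kullback–Leibler divergence, and other queries contribute nothing. By the chain rule, the divergence from the stopped null run to alternative $S$, averaged over $S$, is $O(N\epsilon^2/H)$. Pinsker's inequality gives the coupling when $N$ is a small multiple of $H/\epsilon^2$.

*The term $\sqrt K/\epsilon^2$.* Take $H=\lceil\sqrt K/\epsilon^2\rceil$ unit vectors with pairwise inner products in $[0,1/2]$. They exist in dimension $O(\log H)$: take nearly orthogonal vectors, append a common coordinate, and normalize. The null has $W=0$ and link $f_0$, so every label has law $p^0=\mathbf 1/K+he$.

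Pair the classes within each block. Let $w$ have entries $\pm1/\sqrt K$, opposite within each pair, with independent uniform signs across pairs. The alternative has $W=2a\,w(x^S)^\top$ and a bump at $2aw$. Put $p^w=p^0+2aw$.

At any point other than $x^S$, the label has law $(1-t)p^0+tp^w$, where $t\in[0,1/2]$ is the inner product with $x^S$. Given $S$, and until $x^S$ is queried, we can thus simulate the alternative from $N$ samples of $p^w$. The same simulation applied to samples of $p^0$ produces the null run. We take $N$ to be an integer, since the claim is immediate if no query is allowed.

Let $w'$ be an independent copy of $w$. Then
$$1+\chi^2\Big(\mathbb E_w(p^w)^{\otimes N}\,\Big\|\,(p^0)^{\otimes N}\Big)=\mathbb E\Big(1+4a^2\sum_j\frac{w_jw_j'}{p_j^0}\Big)^N\le\exp(64N^2Ka^4).$$
The inequality holds because the random term is a sum of $K/2$ independent symmetric variables of magnitude at most $16a^2$.

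Since $Ka^4=\epsilon^4/(c_0^4K)$, the total variation distance is at most $1/8$ when $N$ is a small multiple of $\sqrt K/\epsilon^2$. The stopped null run queries $x^S$ with probability at most $N/H\le1/8$. This gives the coupling. □

### B.3. Proof of Theorem 4

Both parts use points $x^S=(1,\mathbf 1_S)/\sqrt{q+1}$, where $S$ ranges over $H$ distinct $q$-subsets of $\{1,\dots,d-1\}$. We will have $H=O_q(K)$, so the assumed dimension suffices. The label probabilities have the form
$$p_j(x^{S'})\ \propto\ e^{\beta\mathbb 1\{j\in\mathcal K_+\}}\prod_{i\in S'}b_{ji},\qquad b_{ji}>0.$$
This is a logistic model whose $j$th weight row is $\sqrt{q+1}\,\big(\beta\mathbb 1\{j\in\mathcal K_+\},(\log b_{ji})_i\big)$.

**Part (a).** Take $H=\lceil\sqrt K\rceil$. Under the null, every $b_{ji}$ equals $1$.

For the alternative, give each class a type $v\in\{0,1\}^q$, using all types equally often. One block receives the types of even weight, and the other those of odd weight. Put $b_{ji}=1+|v|/q^2$ for $i\in S$, and $b_{ji}=1$ otherwise. Then permute the classes uniformly within each block. The weight matrix has rank at most two and at most $q+1$ nonzero columns.

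The sum
$$\sum_{v\in\{0,1\}^q}(-1)^{|v|}\big(1+|v|/q^2\big)^t$$
is a $q$th finite difference of a polynomial of degree $t$. It vanishes for $0\le t<q$ and is nonzero for $t=q$. Apart from the factor $e^\beta$, the two blocks thus have equal total weight at every $x^{S'}$ with $S'\ne S$, and unequal weight at $x^S$.

Let $\mathcal K_-$ be the heavier block at $x^S$, and define $\beta$ so that the ratio there is $e^{2\beta}$. Then $0<\beta\le1/2$, and $\beta$ depends only on $q$. The odds of $\mathcal K_+$ are $e^{-\beta}$ at $x^S$ and $e^\beta$ elsewhere. Every margin is $\tanh(\beta/2)$, and all logits lie in $[0,3/2]$.

Consider an ideal oracle that chooses a block with odds $e^\beta$ and returns a uniformly random class of that block not seen before. The null run can be coupled with this oracle until a class repeats. By revealing the permutation lazily, so can the alternative run, until a class repeats or $x^S$ is queried.

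In each run, a repeat has probability $O(N^2/K)$. The ideal run queries $x^S$ with probability at most $N/H$. Taking $N$ to be a small multiple of $\sqrt K$ gives the coupling.

**Part (b).** Let $b_{ji}=1+s_{ji}/(2q)$ with $s_{ji}\in\{-1,1\}$, and put $e^{2\beta}=1+(2q)^{-q}$. Under the null, the signs are independent and uniform. Under alternative $S$, each row $j\in\mathcal K_-$ is conditioned on $\prod_{i\in S}s_{ji}=1$.

All unnormalized class weights lie in $[1/2,2]$, so the logits lie in an interval of length less than $2$. The expectation of $\prod_{i\in S'}b_{ji}$ is $1$, with one exception. It equals $e^{2\beta}$ under the alternative when $S'=S$ and $j\in\mathcal K_-$.

By Hoeffding's inequality and a union bound over the $H$ points, all block averages are within $o(1)$ of these expectations, with probability $1-o(1)$ as $K\to\infty$. After discarding problems of total probability $o(1)$, the optimal blocks are as required and all margins exceed $\frac12\tanh(\beta/2)$.

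Simulate a query at $x^{S'}$ by rejection sampling. Propose a uniform class $j$, reveal the signs $(s_{ji})_{i\in S'}$, and accept with probability equal to half its weight. Each query uses at most four proposals in expectation. With $N=K/40$, the stopped null run uses more than $K$ proposals with probability at most $1/10$.

Call a set *covered* if, during the first $K$ proposals, all its coordinates are revealed for a single class. Any proper subset of the signs indexed by $S$ is uniform under both laws, jointly with the signs outside $S$. The two simulations can therefore be coupled through these proposals until $S$ becomes covered.

The number $n_j$ of these proposals that select class $j$ is dominated by $\mathrm{Binomial}(K,1/K)$. The expected number of covered $q$-sets in the null run is thus at most
$$\sum_j\mathbb E(qn_j)^q\le A_qK,$$
for a constant $A_q$. Take $H=\lceil10A_qK\rceil$. Since $S$ is independent of the null run, it is covered with probability at most $1/10$. The stopped runs agree with probability at least $4/5$. □

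## C. Proof of Lemma 3

We use the following form of Freedman's inequality (Freedman, 1975). If a martingale has increments bounded by $B$ and total conditional variance at most $v$, then its final value has magnitude at most $\sqrt{2vt}+Bt$ with probability at least $1-2e^{-t}$. We take $t=\ell'$ throughout.

Let $Y_i=e_{y_i}$ if point $i$ is marked, and $Y_i=0$ otherwise. Put $X_i=Y_i-\theta p_i$ and $Z_i=\sum_{j\le i}a_jX_j$. For any fixed vector $w$,
$$\operatorname{Var}\langle X_i,w\rangle\le\lambda\|w\|^2,\qquad|\langle X_i,w\rangle|\le2\|w\|_\infty.\tag7$$
Expanding $\theta^2F(a)=\sum_{i\ne j}a_ia_j\langle Y_i,Y_j\rangle$ gives
$$\theta^2\big(F(a)-\|b\|^2\big)=-\theta^2\sum_ia_i^2\|p_i\|^2+2\theta\sum_ia_i\langle X_i,b-a_ip_i\rangle+2\sum_ia_i\langle X_i,Z_{i-1}\rangle .$$

The first term has magnitude at most $\lambda$.

The second sum has independent centered terms and variance at most $\lambda(\|b\|+1)^2$. Since $\|b-a_ip_i\|_\infty\le\lambda\|a\|_1$, each term is bounded by $2\lambda\sqrt L$. Except with probability $2e^{-t}$, this sum is
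$$O\big(\sqrt{\lambda t}\,(\|b\|+1)+\lambda\sqrt L\,t\big).$$

For the third sum, we first control the partial sums. We have $\mathbb E\|Z_i\|\le1$, and changing $Y_j$ changes $\|Z_i\|$ by at most $2|a_j|$. Apply the bounded differences inequality to the norm, and Freedman's inequality to each coordinate. Except with probability $2n(K+1)e^{-t}$, every $i$ satisfies
$$\|Z_i\|=O(\sqrt t),\qquad\|Z_i\|_\infty=O\big(\sqrt{\lambda t}+\|a\|_\infty t\big).$$

Stop the martingale $\sum_ia_i\langle X_i,Z_{i-1}\rangle$ at the first violation of these bounds. By (7), the stopped martingale has total conditional variance $O(\lambda t)$. Its increments are
$$O\big(\|a\|_\infty\sqrt{\lambda t}+\|a\|_\infty^2t\big)=O(\sqrt\lambda\,t).$$
It is therefore $O(\sqrt\lambda\,t^2)$, except with probability $2e^{-t}$.

Combining the three bounds, with probability at least $1-8nKe^{-t}$,
$$\big|F(a)-\|b\|^2\big|=O\Big(\theta^{-1}\sqrt{\lambda t}\,\|b\|+\theta^{-2}t(t+\sqrt L)\sqrt\lambda\Big),$$
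with an absolute implied constant. Since $E/d=c_1\theta^{-2}t(t+\sqrt L)\sqrt\lambda$, the claim follows when $c_1$ is sufficiently large. □
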